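\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\de}{\mathrm d}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bo}{\boldsymbol o}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bt}{\boldsymbol\theta}
\allowdisplaybreaks

\title{Learning of high-dimensional controlled dynamical systems:\\ dynamical mean field theory from a change of basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

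\begin{document}
\maketitle

\begin{abstract}
Training a neural ordinary differential equation couples three evolutions: a forward flow, a backward adjoint flow and an update of the parameters. For a teacher-student model driven by a Gaussian force field, Urbani obtained the high-dimensional limit of this system from the saddle point of a path integral. We give an elementary and rigorous proof of that result. A sequence of Householder reflections, chosen without looking at the dynamics, makes the random force field converge to an explicit deterministic field on $\ell^2$. By Gronwall's inequality the trajectories converge too, and the limiting trajectories are the self-consistent processes of dynamical mean field theory. The proof covers correlation functions, response functions and the law of single entries. It also shows that the memory kernels between different epochs vanish, so that learning curves are orbits of a two-dimensional map.
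\end{abstract}

\tableofcontents

\section{Introduction}
A neural ordinary differential equation computes its output by following a parametrized flow \cite{chen}. To train it, one transports the error backward along the flow and uses it to correct the parameters. Urbani \cite{U} introduced a solvable model of this procedure, in which a student and a teacher share a Gaussian force field and differ only in a control vector. The main result of \cite{U} is the dynamical mean field theory (DMFT) of online stochastic gradient descent in this model. It says that in high dimension the entries of the teacher, student, adjoint and control vectors follow four linear Gaussian processes, whose kernels are fixed by their own correlation and response functions.

The difficulty is that the same disorder acts at every time, in both directions and in every epoch. The force is therefore always evaluated at points that depend on it. Derivations of DMFT usually follow this dependence along the trajectory. Here we take the limit of the force field first, in a well chosen basis. The limit is deterministic, so there is no dependence left to follow.

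\subsection{Related Literature}
The derivation in \cite{U} introduces a conjugate field for each equation, averages the resulting path integral over the disorder and evaluates it at a saddle point. It is a physics derivation, supported by simulations. We know of no other derivation for this model.

For other models DMFT has been proved in several ways. Spherical spin glasses were treated by concentration, stochastic calculus and identification of limit points in \cite{BDG}; see \cite{AB} for non-reciprocal couplings. A second route discretizes time, applies Gaussian conditioning \cite{Bolt} or results based on it, and then removes the discretization \cite{CCM,MV}. For dynamics driven by a random matrix there are also recent proofs by the cavity method \cite{DGPZ} and by Gaussian interpolation \cite{Bosch}.

Our starting point is the tridiagonalization of Gaussian matrices due to Trotter \cite{Trotter} and developed by Dumitriu and Edelman \cite{DE}. Lemma~\ref{lem:basis} below adapts their argument to a family of tensors. The closest works on dynamics are those of Lu \cite{Lu}, who uses Householder reflections to generate a random matrix along a discrete iteration, and of Benning and D\"oring \cite{BD}, who study gradient algorithms on isotropic Gaussian functions in adapted coordinates. In both, the basis is built from the iterates, whereas ours depends only on the disorder and the initial data. Our basis vectors are indexed by trees, like the diagrams of Jones and Pesenti \cite{JP}. The limiting field is a tensor analogue of the representation of large Gaussian matrices by creation and annihilation operators \cite{VDN}.

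\subsection{Contribution}
We state the result of \cite{U} as Theorem~\ref{thm} and prove it in the regime considered there: a general covariance function, noiseless flows, and any fixed time window, learning rate and number of epochs. The proof has three steps.
\begin{itemize}
\item After a rotation the force field converges to a deterministic one. This uses the rotation invariance of the Gaussian measure and the law of large numbers.
\item The trajectories converge, by a bound on the norm of a Gaussian tensor and Gronwall's inequality.
\item The DMFT equations are exact identities for the limiting trajectories, checked by orthogonality.
\end{itemize}
No conjugate fields or saddle points appear. We also need no time discretization, no inverse Gram matrices and no tightness argument. Existence of a DMFT solution comes with the construction. Finally, the equations we reach are shorter than those of \cite{U}, because the additional terms written there turn out to be zero.

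\section{The model and the training pipeline}
We divide the state vectors of \cite{U} by $\sqrt d$ and the control vectors by $\sqrt{d_\theta}$, so that overlaps are plain scalar products. Bold letters denote finite-dimensional objects.

\subsection{The force field}
The centered Gaussian field $\br:\R^d\times\R^{d_\theta}\to\R^d$ has covariance
\begin{equation}
\E[r_i(\by,\bt)\,r_j(\by',\bt')]=\frac{\delta_{ij}}d\,G\big(\ip{\by}{\by'},\ip{\bt}{\bt'}\big),\qquad G(0,\cdot)=0 .
\end{equation}
We take
\begin{equation}\label{G}
G(u,v)=\sum_{p\ge1,\;k\ge0}g_{pk}\,u^pv^k,\qquad g_{pk}\ge0,
\end{equation}
with the series convergent on $\R^2$. This is the most general choice that is a covariance in all dimensions. Indeed, a function on $\R^2$ which, applied entrywise, sends every pair of positive semidefinite matrices of any size to a positive semidefinite matrix is an everywhere convergent power series with non-negative coefficients \cite{FMP}.

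Let $\bW^{pk}$ be independent tensors with i.i.d.\ $\mathcal N(0,1/d)$ entries. The legs $0,\dots,p$ of $\bW^{pk}$ are \emph{state legs}, of dimension $d$. The legs $p+1,\dots,p+k$ are \emph{control legs}, of dimension $d_\theta$. We realize the field as $\br=\nabla_\pi H_d$, where
\begin{equation}\label{H}
H_d(\bpi,\by,\bt)=\ip{\bpi}{\br(\by,\bt)}=\sum_{p,k}\sqrt{g_{pk}}\;\bW^{pk}(\bpi,\underbrace{\by,\dots,\by}_{p},\underbrace{\bt,\dots,\bt}_{k}).
\end{equation}

The flows also contain a confining function $\hat\mu$, which \cite{U} requires to grow rapidly. We make this precise by assuming
\begin{equation}\label{conf}
\hat\mu\in C^2([0,\infty)),\qquad \sup_{u\ge1}\Big[\sqrt{G(u,q)/u}-\hat\mu(u)\Big]<\infty\quad\text{for every }q\ge0 .
\end{equation}
The growth condition is used only to exclude blow-up.

\subsection{Teacher, Student and online learning}
The teacher control $\bt^*$, the first student control $\bt(1)$ and the inputs $\bz(1),\dots,\bz(n)$ are uniform on the unit spheres, independent of each other and of $\br$. Inputs $\bz(\alpha)\sim\mathcal N(0,I/d)$ are allowed as well. At epoch $\alpha$ the loss is $L(\alpha)=\frac12|\by(T,\alpha)-\bx(T,\alpha)|^2$, and one solves, in this order and for $t\in[0,T]$,
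\begin{equation}\label{dyn}
\begin{aligned}
\dot\bx&=-\hat\mu(|\bx|^2)\,\bx+\br(\bx,\bt^*), &\bx(0)&=\bz(\alpha),\\
\dot\by&=-\hat\mu(|\by|^2)\,\by+\br(\by,\bt(\alpha)), &\by(0)&=\bz(\alpha),\\
-\dot\bpi&=-\hat\mu(|\by|^2)\,\bpi-2\hat\mu'(|\by|^2)\ip{\bpi}{\by}\,\by+\nabla_yH_d(\bpi,\by,\bt(\alpha)),\quad &\bpi(T)&=\by(T)-\bx(T),\\
\bt(\alpha+1)&=\bt(\alpha)-\eta\,\frac d{d_\theta}\int_0^T\de t\;\nabla_\theta H_d(\bpi,\by,\bt(\alpha)).
\end{aligned}
\end{equation}
The factor $d/d_\theta$ comes from our change of units.

\subsection{High-Dimensional Asymptotics}
We let $d\to\infty$ with $d_\theta/d\to\sigma\in(0,\infty)$, keeping $T$, $\eta$ and $n$ fixed. For $o,o'\in\{x,y,\pi\}$ the correlation functions are
\begin{equation}
\begin{gathered}
C^d_{oo'}(t,\alpha,t',\beta)=\ip{\bo(t,\alpha)}{\bo'(t',\beta)},\\
C^d_{\theta\theta}(\alpha,\beta)=\ip{\bt(\alpha)}{\bt(\beta)},\qquad m^d(\alpha)=\ip{\bt(\alpha)}{\bt^*}.
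\end{gathered}
\end{equation}
To define the response functions, \emph{kick} $\bo'$ by adding a vector to it when its integration reaches time $t'$ in epoch $\beta$. Let $J$ be the Jacobian of $\bo(t,\alpha)$ with respect to this vector, at zero. Then $R^d_{oo'}(t,\alpha,t',\beta)=\Tr J/d$. Similarly $R^d_{\theta\theta}(\alpha,\beta)=\Tr J/d_\theta$, where $J$ is now the Jacobian of $\bt(\alpha)$ with respect to a kick added to the update of epoch $\beta$.

\section{Methods}
We first pass to the limit in Eqs.~\eqref{dyn}. We then write the self-consistent processes and state the theorem, and finally we identify these processes with the limit.

\subsection{Derivation of the limiting dynamics}
Padding with zeros, we regard $\R^d$ and $\R^{d_\theta}$ as subspaces of two copies of $\ell^2$, the state space and the control space. We add two independent \emph{probes}, one uniform on each unit sphere, which will measure the responses. The probes and the vectors $\bz(\alpha),\bt^*,\bt(1)$ are called \emph{roots}. We write each root as $\bw/|\bw|$, or as $\bw$ for a Gaussian input, where $\bw$ has i.i.d.\ $\mathcal N(0,1/d)$ entries. Each such $\bw$ is treated as one more tensor, with a single leg.

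A \emph{fiber} $\phi$ is specified by a tensor, one free leg, and a fixed index in $\{1,2,\dots\}$ on each of the other legs. There are countably many fibers, so we can give them distinct positive integer labels $j_\phi$, not depending on $d$, such that
\begin{equation}\label{label}
j_\phi\ \text{is larger than every fixed index of }\phi .
\end{equation}
The \emph{pivot} of $\phi$ is its entry with free index $j_\phi$. Its \emph{tail} consists of its entries with free index at least $j_\phi$. Different fibers have disjoint tails: in an entry of a tail the free index is strictly the largest one, and this identifies the fiber.

Let $e_\phi$ be the $j_\phi$-th basis vector in the space of the free leg of $\phi$. For each leg $\ell$ of $\bW^{pk}$ we define a linear map $A^{pk}_\ell$ on the tensor product of the spaces of the other legs. A product of basis vectors specifies a fiber $\phi$ with free leg $\ell$, and $A^{pk}_\ell$ sends it to $e_\phi$. Since the labels are distinct,
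\begin{equation}\label{iso}
\text{the }A^{pk}_\ell\text{ are isometries, with ranges orthogonal to each other and to the }e_\phi\text{ of the roots.}
\end{equation}
Put $c_\ell=1$ for a state leg and $c_\ell=\sqrt\sigma$ for a control leg. Let $W^{pk}$ be the deterministic tensor that equals $c_\ell$ at the pivots of the fibers with free leg $\ell$ and vanishes elsewhere:
\begin{equation}\label{Wlim}
W^{pk}(v_0,\dots,v_{p+k})=\sum_{\ell=0}^{p+k}c_\ell\,\Big\langle v_\ell,\;A^{pk}_\ell\bigotimes_{i\ne\ell}v_i\Big\rangle .
\end{equation}

\begin{lemma}\label{lem:basis}
There are random orthonormal bases of $\R^d$ and $\R^{d_\theta}$ in which every fiber of every $\bW^{pk}$ converges to the same fiber of $W^{pk}$, and every root converges to its vector $e_\phi$. The convergence is in $\ell^2$ norm, in probability.
\end{lemma}

\begin{proof}
Go through $j=1,\dots,\min(d,d_\theta)$, skipping the integers that are not labels. If $j=j_\phi$, let $v$ be the current tail of $\phi$, a vector supported on the indices $\ge j$. Let $O$ be the Householder reflection that sends $v$ to $|v|e_\phi$. It fixes the first $j-1$ basis vectors. Apply $O$, in all tensors, to every leg of the same type (state or control) as the free leg of $\phi$. This is a change of basis.

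We claim that after step $j$:
\begin{enumerate}
\item[(a)] the tail of every fiber $\psi$ with $j_\psi\le j$ is $\lambda_\psi e_\psi$, where $\lambda_\psi$ is distributed as the norm of a tail with i.i.d.\ $\mathcal N(0,1/d)$ entries;
\item[(b)] given these tails, all the other entries are i.i.d.\ $\mathcal N(0,1/d)$.
\end{enumerate}
Assume this before step $j=j_\phi$. Since tails are disjoint, $v$ has i.i.d.\ Gaussian entries. Condition on $v$ and on the earlier tails, so that $O$ is fixed. If $j_\psi\le j$, then $O$ fixes all basis vectors of index below $j_\psi$, and hence preserves the span of the others. By \eqref{label}, its action on tensors therefore preserves the subspace of tensors supported on the tail of $\psi$. It leaves the earlier tails unchanged and turns $v$ into $|v|e_\phi$, which gives (a). The action is orthogonal, so it also acts orthogonally on the remaining entries, which gives (b).

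In the final bases a given fiber $\phi$ has, for large $d$, no non-zero entry beyond its pivot. Consider each of its first $j_\phi$ entries. If it is the pivot of a fiber with free leg $\ell$, it tends to $c_\ell$ by the law of large numbers. If it is any other entry of a tail, it is eventually zero. If it lies in no tail, it is $\mathcal N(0,1/d)$ and tends to zero.
\end{proof}

A change of basis rotates the solution of Eqs.~\eqref{dyn} and leaves $C^d$, $m^d$ and $R^d$ unchanged. Let $H$ be given by Eq.~\eqref{H} with $W^{pk}$ in place of $\bW^{pk}$. The \emph{limiting dynamics} is the system \eqref{dyn} with $H_d$, $\br$, $d/d_\theta$ and the roots replaced by $H$, $\nabla_\pi H$, $1/\sigma$ and the limits of the roots. It is deterministic, and we write its variables in light type. Sec.~\ref{sec:ident} will show that it has a solution for all $n$ epochs.

\begin{lemma}\label{lem:conv}
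Suppose that the limiting dynamics has a solution for $n$ epochs. Then so does the system \eqref{dyn}, with probability tending to one. In the bases of Lemma~\ref{lem:basis}, $(\bx,\by,\bpi,\bt)\to(x,y,\pi,\theta)$ in norm, uniformly in time, in probability.
\end{lemma}

\begin{proof}
Let $\nu=1+p+k$, and let $\|\bW^{pk}\|$ be the supremum of the multilinear form over unit vectors. Each of the two unit spheres has a $\frac1{2\nu}$-net of at most $(1+4\nu)^{d+d_\theta}$ points, and $\|\bW^{pk}\|$ is at most twice the maximum over these nets. Hence, for a large constant $K=K(\sigma)$ and large $d$,
\[
\mathbb P\big(\|\bW^{pk}\|>K\nu\big)\le2(1+4\nu)^{\nu(d+d_\theta)}e^{-dK^2\nu^2/8}\le2e^{-d\nu^2}.
\]
So the event $\mathcal B=\{\|\bW^{pk}\|\le K\nu\text{ for all }p,k\}$ has probability tending to one. By \eqref{iso}, also $\|W^{pk}\|\le K\nu$. Since the series \eqref{G} converges everywhere, $\sum\sqrt{g_{pk}}\,s^{p+k}<\infty$ for every $s>0$. Therefore, on $\mathcal B$, each derivative of $H_d$ and of $H$ is bounded on each ball, uniformly in $d$.

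By the subsequence criterion for convergence in probability, we may assume that almost surely $\mathcal B$ holds for large $d$ and all fibers and roots converge. The contraction of $\bW^{pk}$ with fixed vectors on all legs but one then converges in norm. This is Lemma~\ref{lem:basis} for finitely supported vectors, and it extends to all vectors by the norm bound. Summing over $p,k$ gives $\nabla H_d\to\nabla H$ at every point.

Now take the equations \eqref{dyn} in order, epoch after epoch. Once the earlier variables are known to converge, each differential equation has the form $\dot u_d=X_d(t,u_d)$, with time reversed for $\bpi$. Here $u_d(0)\to u(0)$, the $X_d$ are uniformly bounded and Lipschitz in $u$ on balls, and $X_d\to X$ pointwise. As long as $|u_d-u|\le1$, Gronwall's inequality gives
\[
|u_d(t)-u(t)|\le e^{K'T}\Big(|u_d(0)-u(0)|+\int_0^T\de s\;|X_d(s,u(s))-X(s,u(s))|\Big).
\]
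The right-hand side tends to zero by dominated convergence. So $u_d$ exists on $[0,T]$ for large $d$ and converges uniformly. The update of $\bt$ converges by dominated convergence as well.
\end{proof}

\subsection{The self-consistent stochastic processes}\label{sec:proc}
We now write the DMFT. The letters $a,b$ range over $\{x,y\}$, and the epoch is omitted when all quantities refer to the same one. The effective variables $x,y,\pi,\theta$ are real centered Gaussian processes, with
\[
C_{oo'}(t,\alpha,t',\beta)=\E[o(t,\alpha)o'(t',\beta)],\quad C_{\theta\theta}(\alpha,\beta)=\E[\theta(\alpha)\theta(\beta)],\quad m(\alpha)=\E[\theta(\alpha)\theta^*].
\]
At epoch $\alpha$ we set $\theta_x=\theta^*$, $\theta_y=\theta(\alpha)$ and
\begin{equation}
\begin{gathered}
G_{ab}(t,s)=G\big(C_{ab}(t,s),\E[\theta_a\theta_b]\big),\\
\mu_a(t)=\hat\mu(C_{aa}(t,t)),\qquad \kappa(t)=2\hat\mu'(C_{yy}(t,t))\,C_{\pi y}(t,t).
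\end{gathered}
\end{equation}
The partial derivatives $\partial_1G_{ab}$ and $\partial_2G_{ab}$ are evaluated at the same point as $G_{ab}$. The variables $\theta^*,\theta(1),z(\alpha)$ are standard Gaussians. These variables and the centered Gaussian noises $(\xi_x,\xi_y)$, $\xi_\pi$, $\xi_\theta$ of the different epochs are all mutually independent.

\subsubsection{Learning dynamics}
The effective control evolves as
\begin{equation}\label{theta}
\theta(\alpha+1)=\theta(\alpha)+\eta\big[V_y(\alpha)\,\theta(\alpha)+V_x(\alpha)\,\theta^*+\xi_\theta(\alpha)\big],
\end{equation}
where, with integrals over $[0,T]^2$,
\begin{equation}\label{V}
V_a=-\frac1\sigma\iint R_{\pi a}\,\partial_2G_{ya},\qquad S:=\E[\xi_\theta^2]=\frac1\sigma\iint C_{\pi\pi}\,\partial_2G_{yy}.
\end{equation}

\subsubsection{Inference dynamics}
With the memory kernels $M_a(t,s)=R_{\pi a}(t,s)\,\partial_1G_{ya}(t,s)$, the other three processes are
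\begin{align}
\dot a&=-\mu_a\,a+\xi_a,& a(0)&=z(\alpha),\label{fwd}\\
-\dot\pi&=-\mu_y\,\pi-\kappa\,y+\sum_a\int_0^T\de s\,M_a(t,s)\,a(s)+\xi_\pi,& \pi(T)&=y(T)-x(T),\label{bwd}
\end{align}
and their noises have covariances
\begin{equation}\label{noise}
\E[\xi_a(t)\xi_b(s)]=G_{ab}(t,s),\qquad \E[\xi_\pi(t)\xi_\pi(s)]=C_{\pi\pi}(t,s)\,\partial_1G_{yy}(t,s).
\end{equation}
The response functions are those of the linear equations \eqref{theta}, \eqref{fwd} and \eqref{bwd} at fixed coefficients. Explicitly, $R_{oo'}$ vanishes between different epochs, and
\begin{equation}\label{resp}
\begin{gathered}
R_{ab}(t,t')=\delta_{ab}\,\mathbf 1_{t\ge t'}\,e^{-\int_{t'}^t\mu_a},\qquad R_{a\pi}=0,\qquad R_{\pi\pi}(t,t')=R_{yy}(t',t),\\
R_{\theta\theta}(\alpha,\beta)=\mathbf 1_{\alpha>\beta}\prod_{\beta<\gamma<\alpha}\big(1+\eta V_y(\gamma)\big).
\end{gathered}
\end{equation}
Finally $R_{\pi b}$ solves, in integrated form,
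\begin{equation}\label{Rpi}
\begin{aligned}
-\partial_tR_{\pi b}(t,t')&=-\mu_y(t)R_{\pi b}(t,t')-\kappa(t)R_{yb}(t,t')+\sum_a\int_0^T\de s\,M_a(t,s)R_{ab}(s,t'),\\
R_{\pi b}(T,t')&=R_{yb}(T,t')-R_{xb}(T,t').
\end{aligned}
\end{equation}

\subsubsection{The main result}
\begin{theorem}\label{thm}
Assume \eqref{G} and \eqref{conf}. The system \eqref{theta}--\eqref{Rpi} has a solution with continuous correlations and bounded responses, and this solution is unique in law. As $d\to\infty$, the dynamics \eqref{dyn} is defined for $n$ epochs with probability tending to one, and:
\begin{enumerate}
\item[(i)] $C^d_{oo'}$, $C^d_{\theta\theta}$ and $m^d$ converge in probability to $C_{oo'}$, $C_{\theta\theta}$ and $m$, uniformly in the times;
\item[(ii)] any fixed number of entries of $\sqrt d\,(\bx,\by,\bpi)$ and of $\sqrt{d_\theta}\,(\bt,\bt^*)$ converge, in finite-dimensional distributions, to independent copies of $(x,y,\pi)$ and of $(\theta,\theta^*)$;
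\item[(iii)] $R^d_{oo'}$ and $R^d_{\theta\theta}$ converge in probability to $R_{oo'}$ and $R_{\theta\theta}$, for all times and epochs.
\end{enumerate}
These limits solve the self-consistent equations of \cite[Sec.~4.2]{U}.
\end{theorem}

Existence and (i)--(iii) are proved in Sec.~\ref{sec:ident}. Uniqueness and the last statement are proved in Sec.~\ref{sec:global}.

\subsection{DMFT from the limiting dynamics}\label{sec:ident}
Identify the basis vectors of the two copies of $\ell^2$ with independent standard Gaussian variables. Vectors become Gaussian variables, scalar products become covariances, and orthogonal families become independent. We show that under this identification the limiting dynamics solves the system of Sec.~\ref{sec:proc}.

\subsubsection{The forces within one epoch}
We group the legs in Eq.~\eqref{Wlim} into three classes and define
\begin{equation}
\begin{aligned}
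\rho(y,\theta)&=\sum_{p,k}\sqrt{g_{pk}}\;A^{pk}_0\big(y^{\otimes p}\otimes\theta^{\otimes k}\big),\\
\zeta(\pi,y,\theta)&=\sum_{p,k}\sqrt{g_{pk}}\sum_{1\le\ell\le p}A^{pk}_\ell\big(\pi\otimes y^{\otimes(p-1)}\otimes\theta^{\otimes k}\big),\\
\omega(\pi,y,\theta)&=\sum_{p,k}\sqrt{\sigma g_{pk}}\sum_{p<\ell\le p+k}A^{pk}_\ell\big(\pi\otimes y^{\otimes p}\otimes\theta^{\otimes(k-1)}\big).
\end{aligned}
\end{equation}
By \eqref{iso}, these three maps take values in mutually orthogonal subspaces, all orthogonal to the roots. If primes denote a second set of arguments, then
\begin{equation}\label{gram}
\ip\rho{\rho'}=G,\qquad\ip\zeta{\zeta'}=\ip\pi{\pi'}\,\partial_1G,\qquad\ip\omega{\omega'}=\sigma\ip\pi{\pi'}\,\partial_2G,
\end{equation}
with $G$ and its derivatives evaluated at $(\ip y{y'},\ip\theta{\theta'})$. They will be the three noises.

To separate the epochs we color some of the basis vectors. The root $z(\alpha)$ has color $\alpha$. The state probe has an arbitrary color, chosen in Sec.~\ref{sec:resp}. For a fiber $\phi$ of $W^{pk}$, the vector $e_\phi$ has color $\alpha$ if the basis vectors on all the fixed state legs of $\phi$ have color $\alpha$. There is at least one such leg because $p\ge1$, and by \eqref{label} the rule is a recursion on $j_\phi$. All other basis vectors are uncolored. We use three closed subspaces:
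\begin{itemize}
\item $E_\alpha$ is spanned by the state basis vectors of color $\alpha$;
\item $E^0_\alpha\subset E_\alpha$ is spanned by those which are roots or lie in the range of some $A_0^{pk}$;
\item $F_\alpha$ is spanned by the control roots and the control basis vectors of color less than $\alpha$.
\end{itemize}
The spaces $E_\alpha$ are mutually orthogonal.

\begin{lemma}\label{lem:force}
For $\pi\in E_\alpha$, $y\in E^0_\alpha$ and $\theta\in F_\alpha$,
\begin{equation}\label{forces}
\nabla_\pi H=\rho,\qquad\nabla_yH=\nabla_y\ip\pi\rho+\zeta,\qquad\nabla_\theta H=\nabla_\theta\ip\pi\rho+\omega .
\end{equation}
Moreover $\rho\in E^0_\alpha$, both $\zeta$ and $\nabla_y\ip\pi\rho$ lie in $E_\alpha$, and $\omega\in F_{\alpha+1}\cap F_\alpha^\perp$.
\end{lemma}

\begin{proof}
The terms $\ell=0$ of Eq.~\eqref{Wlim} contribute $\ip\pi\rho$ to $H$. Differentiating the terms $\ell\ge1$ in their own leg $\ell$ gives $\zeta$ and $\omega$. It remains to differentiate a term $\ell\ge1$ in another leg, which replaces the vector on that leg by an arbitrary one. If $1\le\ell\le p$ the result is zero, because $v_\ell=y$ is orthogonal to the range of $A^{pk}_\ell$. If $\ell>p$, at least one of the $p+1\ge2$ state legs still carries a vector of $E_\alpha$. Then $A_\ell^{pk}(\cdots)$ involves only non-root basis vectors that have color $\alpha$ or no color. So it is orthogonal to $v_\ell=\theta\in F_\alpha$, and the result is again zero.

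The statements on $\rho,\zeta,\omega$ follow from the coloring rule. If $w\perp E_\alpha$, the derivative of $\rho$ with respect to $y$ along $w$ involves no basis vector of color $\alpha$, so it is orthogonal to $\pi$. Hence $\nabla_y\ip\pi\rho\in E_\alpha$.
\end{proof}

We now solve epoch $\alpha$ under the induction hypothesis $\theta(\alpha)\in F_\alpha$, which holds for $\alpha=1$. The functions $C$, $G_{ab}$, $\mu_a$ and $\kappa$ are computed from the scalar products of the limiting trajectories.

\subsubsection{The processes for $x$ and $y$}\label{sec:xy}
By Lemma~\ref{lem:force}, the locally Lipschitz vector field that drives $a\in\{x,y\}$ maps $E^0_\alpha$ into itself. The solution starts at $z(\alpha)\in E^0_\alpha$ and therefore stays in $E_\alpha^0$. It obeys Eq.~\eqref{fwd} with
\[
\xi_a(t)=\rho(a(t),\theta_a),
\]
and Eq.~\eqref{gram} gives the covariance of $(\xi_x,\xi_y)$ stated in Eq.~\eqref{noise}. By \eqref{conf},
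\[
\frac12\frac{\de}{\de t}|a|^2\le-\hat\mu(|a|^2)|a|^2+|a|\sqrt{G(|a|^2,|\theta_a|^2)}\le\text{const}\cdot(1+|a|^2),
\]
so the solution exists on $[0,T]$. Let $P$ be the orthogonal projection on the closed span of the ranges of the $A^{pk}_0$. Since $Pz(\alpha)=0$ and $P\rho=\rho$, integrating Eq.~\eqref{fwd} gives
\begin{equation}\label{Pa}
Pa(t)=\sum_b\int_0^T\de t'\,R_{ab}(t,t')\,\xi_b(t').
\end{equation}

\subsubsection{The process for $\pi$}
The adjoint equation is linear with bounded coefficients, and by Lemma~\ref{lem:force} it preserves $E_\alpha$. So $\pi(t)\in E_\alpha$ exists on $[0,T]$ and
\begin{equation}\label{pilim}
-\dot\pi=-\mu_y\pi-\kappa y+\nabla_y\ip\pi\rho+\xi_\pi,\qquad\xi_\pi(t)=\zeta(\pi(t),y(t),\theta(\alpha)).
\end{equation}
By Eq.~\eqref{gram}, $\xi_\pi$ has the covariance stated in Eq.~\eqref{noise}. We only have to recognize $\nabla_y\ip\pi\rho$ as the memory term.

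Since $\kappa$ is now known, Eq.~\eqref{Rpi} is a linear differential equation for the bounded functions $R_{\pi b}(t,\cdot)$. Take its unique solution and set
\[
u(t)=\sum_b\int_0^T\de t'\,R_{\pi b}(t,t')\,\xi_b(t').
\]
By Eq.~\eqref{gram}, for all $y'$ and $\theta'$,
\[
\ip{u(t)}{\rho(y',\theta')}=\sum_a\int_0^T\de s\,R_{\pi a}(t,s)\,G\big(\ip{y'}{a(s)},\ip{\theta'}{\theta_a}\big).
\]
Differentiating at $(y',\theta')=(y(t),\theta(\alpha))$ gives
\begin{equation}\label{memory}
\nabla_y\ip u\rho=\sum_a\int_0^T\de s\,M_a(t,s)\,a(s),\qquad
\nabla_\theta\ip u\rho=\sum_a\theta_a\int_0^T\de s\,R_{\pi a}(t,s)\,\partial_2G_{ya}(t,s).
\end{equation}
Multiply Eq.~\eqref{Rpi} by $\xi_b(t')$, integrate over $t'$ and sum over $b$. With Eqs.~\eqref{Pa} and \eqref{memory} the result is
\[
-\dot u=-\mu_yu-\kappa Py+P\nabla_y\ip u\rho,\qquad u(T)=Py(T)-Px(T).
\]
Applying $P$ to Eq.~\eqref{pilim} shows that $P\pi$ solves the same linear equation, because $P\zeta=0$ and $\ip\pi\rho=\ip{P\pi}\rho$ identically. Hence $u=P\pi$, and Eq.~\eqref{memory} holds with $\pi$ in place of $u$. This turns Eq.~\eqref{pilim} into Eq.~\eqref{bwd}.

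\subsubsection{The process for $\theta$}\label{sec:th}
Insert Eqs.~\eqref{forces} and \eqref{memory} into the update $\theta(\alpha+1)=\theta(\alpha)-\frac\eta\sigma\int_0^T\de t\,\nabla_\theta H$. This gives Eq.~\eqref{theta}, with the $V_a$ of Eq.~\eqref{V} and with
\[
\xi_\theta(\alpha)=-\frac1\sigma\int_0^T\de t\;\omega(\pi(t),y(t),\theta(\alpha))\in F_{\alpha+1}\cap F_\alpha^\perp .
\]
By Eq.~\eqref{gram} the variance of $\xi_\theta$ is $S$. Also $\theta(\alpha+1)\in F_{\alpha+1}$, which closes the induction.

The required independence holds by orthogonality. Indeed $z(\alpha)$, $(\xi_x,\xi_y)$ and $\xi_\pi$ lie in orthogonal subspaces of $E_\alpha$, and $\xi_\theta(\alpha)\perp F_\alpha$. Thus the limiting dynamics exists for all epochs and solves \eqref{theta}--\eqref{Rpi}. Lemma~\ref{lem:conv} now gives statement (i).

\subsubsection{Single entries}
Statement (ii) follows from (i) by Borel's classical argument on coordinates of spherical vectors. In the original bases the law of the trajectories is invariant under $O(d)\times O(d_\theta)$. So $N$ given entries of the state vectors have the same joint law as the scalar products with an independent uniform orthonormal frame $f_1,\dots,f_N$. Build this frame by Gram--Schmidt from standard Gaussian vectors $\gamma_1,\dots,\gamma_N$. Then $\sqrt d\,f_i=\sum_j(\delta_{ij}+o(1))\gamma_j$, with errors that vanish in probability. Given the trajectories, the processes $\ip{\gamma_i}{\bo(t,\alpha)}$ are independent for different $i$, Gaussian, and have covariance $C^d\to C$. A second independent frame does the same for the control vectors.

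\subsubsection{The response functions}\label{sec:resp}
Fix a response $R^d_{oo'}(t,\alpha,t',\beta)=\Tr J/d$. Let $\bh$ be the state probe and $h$ its limit, and give $h$ the color $\beta$. A superscript $\epsilon$ refers to the dynamics in which $\bo'$ is kicked by $\epsilon\bh$ at $(t',\beta)$.

We first consider finite $d$. On $\mathcal B$, the right-hand sides of Eqs.~\eqref{dyn} have first derivatives that are bounded and uniformly continuous on balls, uniformly in $d$. Here we use $\hat\mu\in C^2$. By (i) the trajectories without kick stay in a fixed ball with probability tending to one. On this event Gronwall's inequality shows that $\|J\|$ is bounded and that, for small $\epsilon$,
\[
|\bo^\epsilon(t,\alpha)-\bo(t,\alpha)-\epsilon J\bh|\le|\epsilon|\,\delta(\epsilon),
\]
where $\delta$ does not depend on $d$ and $\delta(\epsilon)\to0$ as $\epsilon\to0$. In the original bases $\bh$ is independent of $J$. Given $J$, the variable $\ip\bh{J\bh}$ has mean $\Tr J/d$ and variance at most $2\|J\|^2/d$, as in randomized trace estimation \cite{Hutch}. Since also $\ip\bh{\bo(t,\alpha)}\to0$, we get, with an error $o(1)$ that vanishes in probability at fixed $\epsilon$,
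\begin{equation}\label{probe}
\big|R^d_{oo'}(t,\alpha,t',\beta)-\epsilon^{-1}\ip\bh{\bo^\epsilon(t,\alpha)}\big|\le\delta(\epsilon)+o(1).
\end{equation}

We now consider the limit. As $h\in E^0_\beta$ and $Ph=0$, the kick preserves the subspaces used above and does not affect the identities for $Pa$ and $P\pi$. So Secs.~\ref{sec:xy}--\ref{sec:th} apply to the kicked limiting dynamics. It solves Eqs.~\eqref{theta}, \eqref{fwd} and \eqref{bwd} with a jump $\epsilon h$ and with coefficients that depend on $\epsilon$. Take the scalar product of Eqs.~\eqref{fwd} and \eqref{bwd} with $h$. All noises and inputs drop out, and what remains is the linear system that defines the response functions. Therefore
\[
\ip h{o^\epsilon(t,\alpha)}=\epsilon\,R^\epsilon_{oo'}(t,\alpha,t',\beta),
\]
where $R^\epsilon$ is given by Eqs.~\eqref{resp} and \eqref{Rpi} with the kicked $\mu_a$, $\kappa$ and $\partial_1G_{ya}$. The trajectories depend continuously on the kick, so these functions converge uniformly as $\epsilon\to0$, and $R^\epsilon\to R$.

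The proof of Lemma~\ref{lem:conv}, applied before and after the kick, gives $\ip\bh{\bo^\epsilon}\to\ip h{o^\epsilon}$. Letting $d\to\infty$ and then $\epsilon\to0$ in Eq.~\eqref{probe} yields $R^d_{oo'}\to R_{oo'}$. For $R_{\theta\theta}$ we argue in the same way with Eq.~\eqref{theta} and the control probe, which lies in every $F_\alpha$ and is orthogonal to $\theta^*$, $\theta(1)$ and $\xi_\theta$. This proves (iii).

\subsection{Global structure of the DMFT equations}\label{sec:global}

\subsubsection{Closed equations and uniqueness}
Write $q(\alpha)=C_{\theta\theta}(\alpha,\alpha)$, so that $(m(1),q(1))=(0,1)$. For any solution of \eqref{theta}--\eqref{Rpi}, the pair $(m(\alpha),q(\alpha))$ determines epoch $\alpha$ in four steps.
\begin{enumerate}
\item Eqs.~\eqref{fwd} and \eqref{noise} give
\begin{equation}
C_{ab}(t,t')=R_{aa}(t,0)R_{bb}(t',0)+\int_0^t\de s\int_0^{t'}\de s'\,R_{aa}(t,s)R_{bb}(t',s')\,G_{ab}(s,s').
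\end{equation}
If $\Delta(\tau)$ is the largest difference between two continuous solutions on $[0,\tau]^2$, then $\Delta(\tau)\le\text{const}\cdot\int_0^\tau\Delta$. Hence $\Delta=0$.
\item Multiplying Eq.~\eqref{bwd} by $b(t')$ and averaging gives
\begin{equation}\label{Cpi}
\begin{aligned}
-\partial_tC_{\pi b}(t,t')&=-\mu_y(t)C_{\pi b}(t,t')-\kappa(t)C_{yb}(t,t')+\sum_a\int_0^T\de s\,M_a(t,s)C_{ab}(s,t'),\\
C_{\pi b}(T,t')&=C_{yb}(T,t')-C_{xb}(T,t').
\end{aligned}
\end{equation}
Eqs.~\eqref{Rpi} and \eqref{Cpi} form a linear differential equation for $(R_{\pi b}(t,\cdot),C_{\pi b}(t,\cdot))_b$, with coefficients bounded in the supremum norm. Its solution is unique.
\item In the same way $C_{\pi\pi}$ obeys Eq.~\eqref{Cpi} with $b$ replaced by $\pi$ and with the additional term
\[
\E[\xi_\pi(t)\pi(t')]=\int_0^T\de s\,C_{\pi\pi}(t,s)\,\partial_1G_{yy}(t,s)\,R_{\pi\pi}(t',s)
\]
on the right of the first line. This equation is again linear and has a unique solution.
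\item Eq.~\eqref{V} now fixes $V_x$, $V_y$ and $S$, and Eq.~\eqref{theta} gives
\begin{equation}\label{map}
\begin{aligned}
m(\alpha+1)&=(1+\eta V_y)\,m(\alpha)+\eta V_x,\\
q(\alpha+1)&=m(\alpha+1)^2+(1+\eta V_y)^2\big(q(\alpha)-m(\alpha)^2\big)+\eta^2S,\\
C_{\theta\theta}(\alpha+1,\beta)&=(1+\eta V_y)\,C_{\theta\theta}(\alpha,\beta)+\eta V_x\,m(\beta)\qquad(\beta\le\alpha).
\end{aligned}
\end{equation}
\end{enumerate}
Induction on $\alpha$ determines all covariances and responses, which proves uniqueness.

\subsubsection{The memory between epochs}
The processes of \cite[Sec.~4.2]{U} have the form \eqref{theta}, \eqref{fwd}, \eqref{bwd}, with three differences. The memory terms are summed over past epochs, the noise covariances are given by the same formulas for every pair of epochs, and the equation for $y$ has a memory kernel $M_R^{y\pi}$ acting on past values of $\pi$. Between epochs $\alpha$ and $\beta$ the kernels are
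\begin{equation}
\begin{aligned}
M_R^{y\pi}&=R_{y\pi}\,\partial_1G-\eta R_{\theta\theta}\,\partial_2G,\\
M_R^{\pi y}&=R_{\pi y}\,\partial_1G+C_{\pi\pi}\big(R_{y\pi}\,\partial_1^2G-\eta R_{\theta\theta}\,\partial_1\partial_2G\big),\\
M_R^\theta&=\frac1\sigma\iint\Big[C_{\pi\pi}\big(\eta R_{\theta\theta}\,\partial_2^2G-R_{y\pi}\,\partial_1\partial_2G\big)-R_{\pi y}\,\partial_2G\Big],
\end{aligned}
\end{equation}
with derivatives taken at $(C_{yy},C_{\theta\theta})$. The coefficients of $x$ and $\theta^*$ are $M_R^{\pi x}=R_{\pi x}\partial_1G$ and $V=-\sigma^{-1}\sum_\beta\iint R_{\pi x}\partial_2G$, with derivatives taken at $(C_{yx},m)$.

Evaluate these expressions on our limits. We have $R_{y\pi}=0$. The factor $R_{\theta\theta}(\alpha,\beta)$ vanishes unless $\alpha>\beta$, and in that case $C_{\pi\pi}=C_{yy}=0$ and $\partial_2G(0,\cdot)=0$. So every term that contains $R_{y\pi}$ or $R_{\theta\theta}$ is zero. The remaining kernels and the noise covariances vanish for $\alpha\ne\beta$, because $R_{oo'}=C_{oo'}=0$ there and $G(0,\cdot)=0$. We are left with
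\[
M_R^{y\pi}=0,\qquad M_R^{\pi a}=\delta_{\alpha\beta}M_a,\qquad M_R^\theta=\delta_{\alpha\beta}V_y,\qquad V=V_x .
\]
The limits therefore solve the equations of \cite{U}, and the proof of Theorem~\ref{thm} is complete.\hfill$\square$

\medskip
The equations for correlations and responses in \cite[Sec.~4.3]{U} are obtained from these processes as above. When comparing formulas, note that the term $M_R^{\pi x}R_{xx}$ in the equation for $R_{\pi x}$ is printed there with a minus sign. The process for $\pi$, both there and here, gives the plus sign of Eq.~\eqref{Rpi}.

\section{Learning curves}
The numbers $V_x$, $V_y$ and $S$ depend on the epoch only through $(m(\alpha),q(\alpha))$. The first two lines of Eq.~\eqref{map} therefore define an autonomous map in two variables, started at $(0,1)$. By Theorem~\ref{thm}(i), in probability,
\begin{equation}
L(\alpha)\longrightarrow\tfrac12\big(C_{xx}(T,T)+C_{yy}(T,T)-2C_{yx}(T,T)\big),
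\end{equation}
which is again a function of $(m(\alpha),q(\alpha))$. A learning curve over $n$ epochs is thus obtained by solving a one-epoch problem $n$ times, and only two numbers pass from one epoch to the next.

The example simulated in \cite{U} has $G(u,v)=g_1uv+g_2u^2/2$ and $\hat\mu(u)=u$. It satisfies \eqref{G} and \eqref{conf}, so the theorem applies to it. If instead $G$ has no term linear in $v$, then $\partial_2G(\cdot,0)=0$, and $m=0$ implies $V_x=0$. The overlap with the teacher then stays zero for any fixed number of epochs, in agreement with the discussion in \cite[Sec.~5.1]{U}.

\section{Conclusions and Perspectives}
We have proved the DMFT of \cite{U} by writing the disorder in a basis where it has a deterministic limit. In that limit the noises are images under the isometries $A^{pk}_\ell$, and the memory terms come from the adjoints of the $A^{pk}_0$. Fresh inputs, together with $G(0,\cdot)=0$, confine different epochs to orthogonal subspaces.

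The method relies on Gaussian disorder and on the rotation covariance of the dynamics. As presented it gives no rate of convergence, and it does not reach numbers of epochs that grow with $d$. Two extensions, which we have not carried out, look accessible:
\begin{itemize}
\item Langevin noise could be included by treating the Gaussian coefficients of a series expansion of Brownian motion as additional roots.
\item Lemmas~\ref{lem:basis} and \ref{lem:conv} do not depend on each input being used only once. For empirical risk minimization on a fixed number of samples, the task is to solve the limiting dynamics when the terms that vanish in Lemma~\ref{lem:force} are present.
\end{itemize}

\end{document}
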